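# BEHAVIOR, PARAMETERIZATION, AND COLLUSION: CAN A NEARLY IDENTICAL ARCHITECTURE ERASE THE COMPETITIVE BASIN?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a two-price repeated duopoly, independent policy-gradient learners with soft-attention policies are known to become competitive if their initial high-price probabilities are small. We show that this guarantee does not extend to architectures that only approximate the attention policy, however accurately. For any payoffs in this game, any discount factor in $(0,1)$, any context length $K$, and any $\varepsilon>0$, we construct a smooth architecture with the same parameters and context $4K+13$. Its action probabilities are within $\varepsilon$ of the attention policy at every parameter and history. Yet own-profit gradient flow, from **every** pair of initial parameters and with any positive learning rates, eventually keeps both agents' high-price probabilities above $1-\varepsilon$. The same holds almost surely for REINFORCE with Robbins–Monro steps. The construction is adversarial and oscillates rapidly in its parameters, and we prove that such movement is necessary. Learners that stay within $\varepsilon$ of one-step policies with uniformly subcritical reciprocity must travel a distance $\Omega(1/\varepsilon)$ in policy space to raise the collusion index by a constant. Our example attains this order. Thus accurate knowledge of what an agent does is not enough to certify what it will learn.

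## 1 INTRODUCTION

A firm or regulator would like to test a pricing agent before deployment and know that further training will not make it collude. Anonymous (2026) gives such a test for a logistic soft-attention policy: if all initial high-price probabilities lie below an explicit threshold, exact policy-gradient learning drives play to competition. With one-step memory and impatient agents, every initialization passes. That paper restricts its guarantees to its own policy class and names richer architectures as an extension.

A modest extension would cover agents whose behavior is uniformly close to the attention policy. There is reason to expect one. Nearby policies have nearby action values, so a strict preference for the low price survives small errors. For a single learner, a small error can stall gradient ascent, but it cannot make the learner lose much of the original objective. We show that two learners behave differently.

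We first show that the *architecture* can hide a second game inside the pricing game. Small changes in action probabilities add a bilinear term to each agent's profit. An exact identity shows that they have no other effect on profit, whatever the underlying pair of policies (Proposition 1).

We then show that this hidden game can override the *objective*. It makes both agents climb a function chosen by the designer, although each follows only its own profit gradient (Proposition 2). Applied to soft attention, this gives a uniformly close architecture, with a longer context, whose competitive basin is empty (Proposition 3). No patience, shared initialization, or shared learning rate is needed.

Finally, we identify guarantees that hold for every parameterization. Near one-step policies with subcritical reciprocity, collusion requires a long path through policy space, and our construction has the optimal order of length (Proposition 4). For impatient agents that read only the rival's last action, the collusion index can never rise. Two lags already allow it to rise almost to one when the learners are identical (Proposition 5).

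## 2 RELATED WORK

The closest work is Anonymous (2026), whose game and attention policy we use. Among convergence results, Ashkenazi-Golan et al. (2024) prove a folk theorem for learners started near strict equilibria. Bertrand et al. (2025) give conditions under which self-play Q-learners cooperate, and Wolfe & Plotkin (2026) study populations of reactive gradient learners with unequal rates. Foerster et al. (2018) obtain cooperation by changing the learning rule. Hofbauer & Sandholm (2011) design games in which cycling keeps dominated strategies alive. We also exploit cycling, but we keep the game and learning rule fixed and obtain a conclusion for every initialization.

Hubinger (2019) raised the possibility of a model steering its own training, and Gloaguen et al. (2025) demonstrate behaviors that stay dormant until fine-tuning. Our example is a provable two-agent counterpart. Eschenbaum & Meylahn (2026) audit frozen policies, while Hartline et al. (2024) audit realized regret. Our obstruction concerns predicting future training and does not rule out detecting high prices afterward.

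The proofs use several established ideas:

- extracting a fair coin from a source of unknown bias (von Neumann, 1951; Blum, 1986);
- realization plans (von Stengel, 1996) and secret handshakes (Robson, 1990);
- the performance-difference identity (Kakade & Langford, 2002);
- phase oscillators whose coupling is not odd (Sakaguchi & Kuramoto, 1986);
- net motion from small, fast oscillations (Sussmann & Liu, 1991);
- the linear relations enforced by one-step strategies (Press & Dyson, 2012).

Table 1: Comparison with the closest results.

| | Anonymous (2026) | Ashkenazi-Golan et al. (2024) | Gloaguen et al. (2025) | This paper |
|---|---|---|---|---|
| Policy | soft attention | tabular | language model | designed perturbation of attention |
| Method | theory | theory | experiment | theory |
| Initialization | below a threshold | near the target | designed | arbitrary |
| Outcome | competition | strict equilibrium | planted behavior | high price with probability $\ge1-\varepsilon$ |

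## 3 MODEL

**Repeated pricing.** In each period $t\ge0$, two agents independently choose a high price $H$ or a low price $L$. Let $X_{i,t}$ indicate that agent $i$ chooses $H$. Its stage payoff is
$$u_0+\Gamma X_{-i,t}+\Delta(1-X_{i,t}),\qquad \Gamma>\Delta>0.$$
All actions before period $0$ are $L$. For $\delta\in(0,1)$, put $C_i=\mathbb E\sum_{t\ge0}\delta^tX_{i,t}$. Discounted profit is
$$J_i=\frac{u_0+\Delta}{1-\delta}+\Gamma C_{-i}-\Delta C_i. \tag{1}$$

**Policies and learning.** A context-$K$ policy $\pi$ maps the last $K$ joint actions, with the agent's own action listed first, to a probability of $H$. We write $\|\pi-\pi'\|$ for the largest difference over histories, and $J(\pi,\pi')$ for the profit of $\pi$ against $\pi'$. An *architecture* is a smooth map $\psi\mapsto\pi_\psi$ from a Euclidean space to policies. With rates $\gamma_1,\gamma_2>0$, separate parameters evolve in learning time $s$ by
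$$\dot\psi_i=\gamma_i\nabla_{\psi_i}J(\pi_{\psi_i},\pi_{\psi_{-i}}). \tag{2}$$
Let $\gamma=\min\{\gamma_1,\gamma_2\}$.

**Attention.** Let $Y_j$ indicate that the rival chose $H$ exactly $j$ periods ago. For fixed $c\in[0,1]$, logistic function $\sigma$, and $\psi=(\theta,\lambda,w)$, the architecture of Anonymous (2026) is
$$\pi^{\rm att}_\psi=\sigma\big(\theta+\lambda(\mu-c)\big),\qquad \mu=\frac{\sum_{j=1}^K e^{w_j}Y_j}{\sum_{j=1}^K e^{w_j}}. \tag{3}$$
Propositions 3 and 5 of that paper prove convergence to competitive play if all initial high-price probabilities are below $\Delta/(\delta\Gamma)$ for $K=1$, or below $\Delta/[(\Gamma+2\Delta)\sum_{j=1}^K\delta^j]$ for $K\ge2$.

**Outcome.** Normalize average discounted profit so that mutual $L$ gives zero and mutual $H$ gives one. The expected collusion index is then
$$\kappa=\tfrac12(1-\delta)(C_1+C_2).$$
Collusion here means a high index, whether or not punishment supports it. If both policies choose $H$ with probability at least $1-\varepsilon$ at every history, then $\kappa\ge1-\varepsilon$. The same bound holds over any finite evaluation horizon.

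## 4 ARCHITECTURE CHANNEL: HIDING A SECOND GAME

Fix $K\ge1$ and $\eta\in(0,1/2)$, and put $M=K+5$. Let $\mathcal B$ be the set of context-$K$ policies with values in $[\eta,1-\eta]$. We call these *base policies*.

**Proposition 1 (Exact hidden game).** *For $b\in\mathcal B$ and $x,y\in\mathbb R^4$ with $\|x\|_1+\|y\|_1\le\eta^M/2$, there is a context-$(4K+13)$ policy $\Pi(b,x,y)$, smooth in its arguments, such that*
$$\|\Pi(b,x,y)-b\|\le4\eta^{-M}(\|x\|_1+\|y\|_1). \tag{4}$$
*For any two such triples,*
$$J\big(\Pi(b_1,x_1,y_1),\Pi(b_2,x_2,y_2)\big)=J(b_1,b_2)+\Lambda(b_1,b_2)\big[\Gamma\langle x_1,y_2\rangle-\Delta\langle y_1,x_2\rangle\big], \tag{5}$$
*where $\Lambda$ is smooth, symmetric, and at least $\Lambda_0:=2\eta^{4K+8}\delta^{2K+8}$.*

The vector $x$ describes signals that an agent sends, and $y$ describes the signals it rewards. Both are multiplied by a fair sign extracted from public play. Every term linear in that sign cancels, including the cost of signaling and the base rival's response to it. The proof is in Appendices A.1–A.2.

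## 5 OBJECTIVE CHANNEL: COLLUSION FROM EVERY INITIALIZATION

**Proposition 2 (Ascent of a chosen function).** *Let $b_\psi\in\mathcal B$ be an architecture. Let $F$ be smooth and suppose that, for some constant $\ell$ and all parameters $\psi$ and histories $h$,*
$$|\nabla F(\psi)|\ge1,\qquad |\langle\nabla F(\psi),\nabla b_\psi(h)\rangle|\le\ell\,|\nabla F(\psi)|^2. \tag{6}$$
*For every $\varepsilon\in(0,1)$ there is a context-$(4K+13)$ architecture $\tilde\pi$ with $\sup_\psi\|\tilde\pi_\psi-b_\psi\|\le\varepsilon$ such that, for all positive rates, every solution of (2) satisfies*
$$F(\psi_i(s))\ge F(\psi_i(0))+\gamma s-1,\qquad i=1,2, \tag{7}$$
*for as long as it exists.*

Each agent carries a phase $NF(\psi_i)$, with $N$ large. The hidden game pays an agent for being slightly ahead of its rival's phase. The resulting chase moves both phases forward, and this raises $F$. A second harmonic in the hidden payoff removes all exceptional initial conditions.

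**Proposition 3 (An empty competitive basin).** *Fix $\Gamma>\Delta>0$, $\delta\in(0,1)$, $K\ge1$, and $\varepsilon\in(0,1)$. There is a context-$(4K+13)$ architecture with the parameters of (3) such that*
$$\sup_\psi\|\tilde\pi_\psi-\pi^{\rm att}_\psi\|\le\varepsilon,$$
*and the following hold for every pair of initial parameters and all $\gamma_1,\gamma_2>0$.*

*(a) The flow (2) exists for all $s\ge0$. For all sufficiently large $s$, both agents choose $H$ with probability at least $1-\varepsilon$ at every history.*

*(b) The same eventual bound holds almost surely for the updates $\psi_i^{k+1}=\psi_i^k+\gamma_i\alpha_k\hat g_i^k$. Here the deterministic steps $\alpha_k>0$ satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. The gradient estimates $\hat g_i^k$ are conditionally unbiased, and their $(\theta,\lambda)$ coordinates have uniformly bounded conditional second moments. REINFORCE with one episode per update, continued each period with probability $\delta$, meets these conditions.*

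For $K=1$ and $\delta\le\Delta/\Gamma$, the two architectures have opposite global outcomes. Every initialization of $\pi^{\rm att}$ becomes competitive, and every initialization of $\tilde\pi$ becomes collusive.

Negative action-value gaps do not prevent this. For any policies,
$$Q_i(h,H)-Q_i(h,L)\le-\Delta+\frac{\delta(\Gamma+\Delta)}{1-\delta}.$$
If $\delta<\Delta/(\Gamma+2\Delta)$, the low price is therefore strictly better at every history throughout training. Proposition 3 still applies.

**Corollary 1 (Limit of behavioral audits).** *Consider a test that samples at most $n$ actions from the initial policies, at adaptively chosen histories. For any initial parameters, its acceptance probabilities under $\pi^{\rm att}$ and under the architecture of Proposition 3 differ by at most $n\varepsilon$.*

Knowing the probabilities exactly does not repair a threshold test. If an attention policy lies strictly below a threshold, so does its perturbation for small $\varepsilon$. Proofs are in Appendices A.3–A.5.

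## 6 REMAINING GUARANTEES: MOVEMENT AND CONTEXT

**Movement.** A *one-step policy* has the form $p+\rho Y_1$, where $\rho$ is its reciprocity. Define the distance traveled during training by
$$\mathcal L(s_1)=\int_0^{s_1}\big(\|\dot\pi_1(s)\|+\|\dot\pi_2(s)\|\big)\,ds.$$

**Proposition 4 (Sharp movement bound).** *Fix $m>0$ and $\varepsilon\ge0$, and consider (2) for any architecture. Suppose that at each time in $[0,s_1]$, each policy is within $\varepsilon$ of some one-step policy with $\Delta-\delta\Gamma\rho\ge m$. Then*
$$\kappa(s_1)-\kappa(0)\le\frac{\delta(\Gamma+\Delta)}{(1-\delta)m}\,\varepsilon\,\mathcal L(s_1). \tag{8}$$
*The order in $\varepsilon$ is optimal. Fix $\delta<\Delta/\Gamma$, the one-step base $b_\psi=\eta+(1-2\eta)\pi^{\rm att}_\psi$, initial parameters, and rates. For every $0<\varepsilon\le\eta/2$, some architecture within $\varepsilon$ of this base reaches $\kappa\ge1-2\eta$ with $\mathcal L=O(1/\varepsilon)$.*

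Monitoring behavior throughout training and limiting total movement thus gives a guarantee that is independent of the parameterization.

**Context.** Take $\varepsilon=0$ and $\delta<\Delta/\Gamma$ in (8). Then no parameterization of one-step policies can raise $\kappa$. One more lag removes this protection.

**Proposition 5 (Two lags suffice for identical learners).** *For all $\Gamma>\Delta>0$ and $\delta,\varepsilon\in(0,1)$, there is a one-parameter architecture that reads only $(Y_1,Y_2)$, is uniformly within $\varepsilon$ of the memoryless policy $\sigma(\theta)$, and has the following property. From every common initialization, with equal rates, the flow (2) eventually keeps all high-price probabilities at least $1-\varepsilon$.*

Proofs are in Appendices A.6–A.7.

## 7 CONCLUSION

An architecture can match soft attention to any prescribed accuracy, at every parameter and history, and have no competitive basin. Extensions of the known guarantees must therefore assume more than approximate agreement in behavior. They could restrict the derivatives of the parameterization or, as in Proposition 4, the movement allowed during training. Whether ordinary pretraining ever produces the mechanism constructed here remains open.

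## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

No claim depends on simulation. Appendix A contains all constructions and proofs.

## A APPENDIX

### A.1 Supporting Results for the Hidden Game

Write $0$ for the joint action $LL$ and $1$ for $HH$. Words are read in time order, and exponents denote repetition. Define two *coin words* of length $2K+4$:
$$c_+=(1\,0^K)(1\,0^K)(0)(1),\qquad c_-=(1\,0^K)(0)(1\,0^K)(1).$$
A *trigger* of sign $\xi\in\{+1,-1\}$ is an occurrence of $0^Mc_\xi$. Its initial zeros may lie before period $0$. Its *window* consists of the next $M$ periods. Triggers are unchanged when the agents are swapped, so both agents identify the same windows and signs.

**Lemma 1 (A fair public sign).** *Windows are disjoint. Suppose the agents follow $b_1,b_2\in\mathcal B$ outside windows. Given any history ending in $0^M$, the continuations $c_+$ and $c_-$ have the same probability $q$. This probability is a polynomial in $(b_1,b_2)$, does not depend on the earlier history, and is at least $\eta^{4K+8}$.*

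*Proof.* A trigger ends in $1$, and the runs of zeros in its coin word have length at most $K+1<M$. Thus $0^M$ cannot begin at any position of a trigger except the first. Distinct triggers are therefore disjoint. It follows that a window ends before the next trigger's coin word begins.

Consequently, after $0^M$, the agents follow their base policies along either continuation $c_\pm$. Each parenthesized block starts from the context $0^K$, and the two words contain the same blocks. Their probabilities are therefore the same product. Each of the $2K+4$ joint actions has probability at least $\eta^2$. □

### A.2 Proof of Proposition 1

**Construction.** Outside windows, $\Pi(b,x,y)$ follows $b$. Number the periods of a window $1,\dots,M$, and define the following deterministic plans for $k=1,\dots,4$.

- $\mathsf O$ plays $L$ in periods $1,\dots,5$ and $H$ in the last $K$ periods.
- $\mathsf S_k$ agrees with $\mathsf O$, except that it plays $H$ in period $k$.
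- $\mathsf P_k$ agrees with $\mathsf O$, except that in period $5$ it copies the rival's period-$k$ action.

Let $v$ be a word of at most $M$ joint actions. For a plan $\mathsf A$, let $I_{\mathsf A}(v)$ indicate that the agent's own actions in $v$ agree with $\mathsf A$. Let $R(v)$ be the product of the probabilities that $b$ assigns to those own actions, starting from the context $0^{K-1}1$. Every window starts from this context. Put
$$T=\sum_{k=1}^4\big[x_k(I_{\mathsf S_k}-I_{\mathsf O})+y_k(I_{\mathsf P_k}-I_{\mathsf O})\big].$$

Neither $R$ nor any $I_{\mathsf A}$ depends on the rival's last action in its argument. We may therefore write $vH$ and $vL$ for extensions of $v$ by an own action. Each of these functions has values at $vH$ and $vL$ that sum to its value at $v$. By linearity, so does $R+\xi T$. This function equals $1$ at the empty word. It is at least $\eta^M/2$, because $R\ge\eta^M$ and $|T|\le\|x\|_1+\|y\|_1$.

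After the word $v$ in a window of sign $\xi$, let the agent choose $H$ with probability
$$\frac{(R+\xi T)(vH)}{(R+\xi T)(v)}.$$
This defines a smooth policy. It requires the trigger and at most $M-1$ further periods, a total of $2M+2K+3=4K+13$ periods. Its distance from the base probability $p=R(vH)/R(v)$ is $|T(vH)-pT(v)|/(R+\xi T)(v)$, which gives (4).

By telescoping, a full window word has probability
$$(R_1+\xi T_1)(R_2+\xi T_2)=R_1R_2+\xi(T_1R_2+R_1T_2)+\nu,\qquad \nu:=T_1T_2. \tag{9}$$
Let $[\mathsf A,\mathsf A']$ be the point mass at the word produced by two plans. The signed measure $\nu$ is a linear combination of the second differences
$$[\mathsf A,\mathsf A']-[\mathsf A,\mathsf O]-[\mathsf O,\mathsf A']+[\mathsf O,\mathsf O]. \tag{10}$$
Hence $\nu$ has total mass zero and is supported on words ending in $1^K$.

**An identity for general rewards.** Let $Z_t$ be the length of the run of zeros just before period $t$, capped at $M$. Let $\Sigma_t$ consist of $Z_t$ and the last $K$ joint actions. Under the base policies, $\Sigma_t$ is a Markov chain. Write $\mathbb E$ for expectation under the base policies and $\tilde{\mathbb E}$ for expectation under the modified ones.

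Consider a reward $r_t$ that is a fixed function of $\Sigma_t$ and the period-$t$ joint action. Let $V$ be its base value function, and put $d_t=r_t+\delta V(\Sigma_{t+1})-V(\Sigma_t)$. Telescoping gives
$$\tilde{\mathbb E}\sum_t\delta^tr_t-\mathbb E\sum_t\delta^tr_t=\tilde{\mathbb E}\sum_t\delta^td_t.$$
Outside windows, $d_t$ has conditional mean zero. Every window starts at $\Sigma^*=(0,\,0^{K-1}1)$. If a window starts at time $t$ and has word $v$, then
$$\sum_{k=0}^{M-1}\delta^kd_{t+k}=U(v)+\delta^MV(\Sigma_{t+M})-V(\Sigma^*),$$
where $U(v)$ is the discounted reward within the window. The right side depends only on $v$.

Integrate it against the three terms of (9).

- The first term gives zero, by the base Bellman equation.
- The second gives $\xi$ times a constant that is the same for all windows.
- The third gives $\nu(U):=\sum_v\nu(v)U(v)$, because $\nu$ has mass zero and $\Sigma_{t+M}=(0,1^K)$ on its support.

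No window starts before $2K+4$. By Lemma 1, for each sign, a window of that sign starts at $t+2K+4$ with probability $q\,\tilde{\mathbb P}(Z_t=M)$. The terms linear in $\xi$ therefore cancel, leaving
$$\tilde{\mathbb E}\sum_t\delta^tr_t-\mathbb E\sum_t\delta^tr_t=2q\,\delta^{2K+4}\,\tilde\Omega\,\nu(U),\qquad \tilde\Omega:=\sum_t\delta^t\,\tilde{\mathbb P}(Z_t=M). \tag{11}$$

**Two applications.** First take $r_t=\mathbf 1\{Z_t=M\}$. In a window starting at $t$, we have $Z_{t+k}\le k<M$, so $U=0$. Thus $\tilde\Omega$ equals its base value $\Omega(b_1,b_2)$. Also $\Omega\ge1$, since $Z_0=M$.

Next take agent 1's payoff, and evaluate (10) on $U$.

- For $(\mathsf S_k,\mathsf S_l)$ the result is zero, since payoffs are additive.
- For $(\mathsf P_k,\mathsf P_l)$ it is zero, since all four words coincide.
- For $(\mathsf S_k,\mathsf P_l)$ it is $\Gamma\delta^4\mathbf 1\{k=l\}$, from agent 2's high price in period 5.
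- For $(\mathsf P_k,\mathsf S_l)$ it is $-\Delta\delta^4\mathbf 1\{k=l\}$, from agent 1's high price in period 5.

Hence $\nu(U)=\delta^4[\Gamma\langle x_1,y_2\rangle-\Delta\langle y_1,x_2\rangle]$. Equation (11) becomes (5) with $\Lambda=2q\delta^{2K+8}\Omega\ge\Lambda_0$. Both $q$ and $\Omega$ are symmetric in the agents. Finally, discounted values of a finite chain are smooth in its transition matrix $P$, since $I-\delta P$ is invertible. □

### A.3 Proof of Proposition 2

**The hidden payoff.** Define
$$x(\phi)=(\cos\phi,\ \sin\phi,\ \cos2\phi,\ \sin2\phi),$$
$$y(\phi)=\left(\frac{\cos\phi}{\Gamma-\Delta},\ \frac{\sin\phi}{\Gamma-\Delta},\ \frac{-\sin2\phi}{4(\Gamma+\Delta)},\ \frac{\cos2\phi}{4(\Gamma+\Delta)}\right).$$
With $u=\phi_1-\phi_2$,
$$\langle x(\phi_1),y(\phi_2)\rangle=\frac{\cos u}{\Gamma-\Delta}+\frac{\sin2u}{4(\Gamma+\Delta)}.$$
The bracket in (5), evaluated on these vectors, is therefore
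$$f(u)=\cos u+\tfrac14\sin2u,\qquad\text{with}\quad f'(u)=\tfrac12-\sin u-\sin^2u.$$

Let $m_0=\max_\phi(\|x(\phi)\|_1+\|y(\phi)\|_1)$ and $a=\varepsilon\eta^M/(4m_0)\le1$. For $N$ chosen below, set
$$\tilde\pi_\psi=\Pi\big(b_\psi,\ a\,x(NF(\psi)),\ a\,y(NF(\psi))\big).$$
By (4), this is within $\varepsilon$ of $b_\psi$. Put $u=N(F(\psi_1)-F(\psi_2))$. By (5), the profits are exactly
$$\tilde J_1=J(b_{\psi_1},b_{\psi_2})+a^2\Lambda f(u),\qquad \tilde J_2=J(b_{\psi_2},b_{\psi_1})+a^2\Lambda f(-u). \tag{12}$$

**A periodic correction.** Choose a smooth function $\chi$ on $[-1,1]$ such that
$$\chi=1\text{ on }[-1,-\tfrac14],\quad 0\le\chi\le1\text{ on }[-\tfrac14,\tfrac14],\quad \chi=0\text{ on }[\tfrac14,\tfrac12],\quad \chi\le0\text{ on }[\tfrac12,1].$$
Take its negative part to be a bump scaled so that $\int_0^{2\pi}\chi(\sin u)\,du=0$. Then $G(u)=\int_0^u\chi(\sin v)\,dv$ is smooth and periodic.

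Write $z=\sin u$. There are three implications.

- If $\chi(z)>0$, then $z<1/4$, so $f'(u)=\frac12-z-z^2\ge\frac3{16}$.
- If $\chi(z)<0$, then $z>1/2$, so $f'(u)\le-\frac14$.
- If $\chi(z)<1$, then $z>-1/4$, so $f'(-u)=\frac12+z-z^2\ge\frac3{16}$.

Thus, whenever $|e_1|,|e_2|\le1/16$, and writing $\chi=\chi(\sin u)$,
$$\chi\,(f'(u)+e_1)\ge\frac{|\chi|}8,\qquad(1-\chi)(f'(-u)+e_2)\ge\frac{1-\chi}8. \tag{13}$$

**Uniform ascent.** The functions $J$ and $\Lambda$ have bounded derivatives on the compact set $\mathcal B^2$. By (6), there is a constant $\beta_1$, independent of $a\le1$ and $N$, with the following property: the part of $\langle\nabla F(\psi_i),\nabla_{\psi_i}\tilde J_i\rangle$ that comes from differentiating $J$ and $\Lambda$ in (12) has absolute value at most $\beta_1|\nabla F(\psi_i)|^2$. Choose
$$N=\beta_2/a^2,\qquad \beta_2=\max\{16\beta_1/\Lambda_0,\ 8/\Lambda_0,\ 2\max|G|\}.$$
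With $u_1=u$ and $u_2=-u$, we obtain
$$\langle\nabla F(\psi_i),\nabla_{\psi_i}\tilde J_i\rangle=\beta_2\Lambda\,|\nabla F(\psi_i)|^2\,\big(f'(u_i)+e_i\big),\qquad |e_i|\le\tfrac1{16}.$$

Define $W=F(\psi_2)+G(u)/N$. Then $|W-F(\psi_2)|\le1/2$, and
$$\nabla_{\psi_1}W=\chi\nabla F(\psi_1),\qquad \nabla_{\psi_2}W=(1-\chi)\nabla F(\psi_2).$$
Since $\beta_2\Lambda|\nabla F|^2\ge8$, inequality (13) gives, at every parameter pair,
$$\sum_{i=1}^2\gamma_i\langle\nabla_{\psi_i}W,\nabla_{\psi_i}\tilde J_i\rangle\ge\gamma_1|\chi|+\gamma_2(1-\chi)\ge\gamma. \tag{14}$$
Along (2), the left side is $\dot W$. Integrating proves (7) for agent 2. Exchanging the agents proves it for agent 1. □

### A.4 Proof of Proposition 3

Take
$$\eta=\varepsilon/2,\qquad b_\psi=\eta+(1-2\eta)\pi^{\rm att}_\psi,\qquad F(\psi)=\theta-\sqrt{1+\lambda^2}.$$
Then $1\le|\nabla F|^2\le2$, and $F$ does not depend on $w$. Since $|\mu-c|\le1$, the $\theta$ and $\lambda$ derivatives of $b_\psi(h)$ are at most $1/4$ in absolute value. Thus (6) holds with $\ell=1/2$.

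Apply Proposition 2 with tolerance $\varepsilon/4$. The resulting policy is within $3\varepsilon/4$ of $\pi^{\rm att}_\psi$ and takes values in $[\varepsilon/4,1-\varepsilon/4]$. Every attention logit is at least $\theta-|\lambda|\ge F(\psi)$, so
$$\min_h\tilde\pi_\psi(h)\ge\sigma(F(\psi))-3\varepsilon/4.$$
It remains to show that $F(\psi_i)\to\infty$ for both agents.

*(a)* By (12), the $\theta$ and $\lambda$ components of the vector field are bounded, and the $w_i$ components are $O(|\lambda_i|)$. Solutions therefore exist for all time, and (7) gives the claim.

*(b)* The function $W$ depends only on the two agents' $(\theta,\lambda)$ coordinates and has bounded first and second derivatives. Let $\hat v_k$ collect those coordinates of the estimates. Taylor's theorem and (14) give, for a constant $\beta_3$,
$$W_{k+1}\ge W_k+\gamma\alpha_k+\alpha_k\zeta_k-\beta_3\alpha_k^2|\hat v_k|^2,$$
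where the $\zeta_k$ are martingale differences with bounded second moments. The martingale $\sum\alpha_k\zeta_k$ is bounded in $L^2$, so it converges almost surely. The series $\sum\alpha_k^2|\hat v_k|^2$ has finite expectation. Since $\sum\alpha_k=\infty$, we get $W_k\to\infty$, and hence $F(\psi_2^k)\to\infty$, almost surely. The argument for agent 1 is symmetric.

For REINFORCE, let the episode length $\tau$ be independent of play, with $\mathbb P(\tau>t)=\delta^t$. The expected total payoff is $\tilde J_i$. The total payoff times the sum of the agent's log-probability gradients is thus an unbiased gradient estimate. Action probabilities are bounded away from zero, and their $(\theta,\lambda)$ derivatives are uniformly bounded. Those coordinates of the estimate are therefore $O(\tau^2)$, and $\mathbb E\tau^4<\infty$. □

### A.5 Proof of Corollary 1

Run the test on both architectures with common randomness. Until the answers first differ, the queries agree, and the next answers can be coupled to differ with probability at most $\varepsilon$. A union bound over the $n$ queries completes the proof. □

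### A.6 Proof of Proposition 4

Fix a learning time and write $\pi_2=p+\rho Y_1+e$, where $\|e\|\le\varepsilon$. Let $h_t$ be agent 2's history in period $t$. Against every policy of agent 1,
$$C_2=\frac p{1-\delta}+\delta\rho C_1+E,\qquad E:=\mathbb E\sum_t\delta^te(h_t).$$
Let $\partial$ denote differentiation in the direction $\dot\pi_1$ with $\pi_2$ fixed. Changing $\pi_1$ by $d$ in supremum norm changes the law of the first $t$ periods by at most $td$ in total variation. Hence
$$|\partial E|\le2\varepsilon\|\dot\pi_1\|\sum_tt\delta^t=\frac{2\varepsilon\delta}{(1-\delta)^2}\|\dot\pi_1\|.$$

Put $m'=\Delta-\delta\Gamma\rho\ge m$. By (1) and (2),
$$0\le\gamma_1|\nabla_{\psi_1}J_1|^2=\partial J_1=-m'\,\partial C_1+\Gamma\,\partial E.$$
Because $1+\delta\rho>0$, it follows that
$$\partial(C_1+C_2)=(1+\delta\rho)\,\partial C_1+\partial E\le\frac{\Gamma+\Delta}{m'}\,\partial E\le\frac{\Gamma+\Delta}{m}\,|\partial E|.$$
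Add the corresponding bound for agent 2, multiply by $(1-\delta)/2$, and integrate. This proves (8).

For sharpness, note that every one-step policy satisfies the margin condition with $m=\Delta-\delta\Gamma>0$. Use the construction of A.3 with $K=1$, fixed $\eta$, and the function $F$ of A.4. Then $a=\Theta(\varepsilon)$, while $Na^2=\beta_2$ does not depend on $\varepsilon$. By (12), $|\dot\psi_i|=O(1)$. Since $\Pi$ is smooth on a compact domain,
$$\|\dot\pi_i\|=O(1+aN)=O(1/\varepsilon).$$
By (7), both agents have $\sigma(F)\ge1-\eta/2$ at a time that does not depend on $\varepsilon$. All high-price probabilities are then at least $1-2\eta$. □

### A.7 Proof of Proposition 5

Let $\eta=\varepsilon/2$. For $p\in[\eta,1-\eta]$ and small scalars $x,y$, consider the policy
$$p+x(\delta p-Y_1)+y\,Y_2(p-Y_1). \tag{15}$$
Suppose first that the agents share $p$ and have coefficients $(x_i,y_i)$ of size at most $a$. All estimates below are uniform in $p$. Define
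$$B_i=C_i-\frac p{1-\delta},\qquad D_i=\mathbb E\sum_{t\ge0}\delta^tX_{i,t}(p-X_{i,t+1}).$$
Summing (15) over time gives
$$B_1=-\delta x_1B_2+\delta^2y_1D_2,$$
and the same identity holds with the agents exchanged. When all coefficients vanish, actions are independent Bernoulli$(p)$ variables and $B_i=D_i=0$. Smoothness gives $B_i,D_i=O(a)$, and the identity improves this to $B_i=O(a^2)$.

Conditioning on the history through period $t$,
$$D_2=-\mathbb E\sum_t\delta^tX_{2,t}\big[x_2(\delta p-X_{1,t})+y_2X_{1,t-1}(p-X_{1,t})\big]=p^2x_2+O(a^2).$$
The last step evaluates the expectation under independent play, at a cost of $O(a^2)$. Hence $B_1=\delta^2p^2y_1x_2+O(a^3)$. By (1),
$$J_1=J(p,p)+\delta^2p^2(\Gamma x_1y_2-\Delta y_1x_2)+O(a^3).$$
This is the Taylor expansion of a smooth function, so the remainder has gradient $O(a^2)$ in the coefficients.

Put $(x_i,y_i)=a(\sin\phi_i,\cos\phi_i)$. At $\phi_1=\phi_2=\phi$,
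$$\partial_{\phi_1}J_1=a^2\delta^2p^2(\Gamma\cos^2\phi+\Delta\sin^2\phi)+O(a^3)\ge\tfrac12a^2\delta^2\eta^2\Delta$$
for a sufficiently small fixed $a\le\varepsilon/8$.

Define the architecture by (15) with $p=\eta+(1-2\eta)\sigma(\theta)$ and $\phi=N\theta$. It is within $3\varepsilon/4$ of $\sigma(\theta)$. Its gradient field is smooth and bounded, so solutions are global and identical learners remain identical. An agent's profit derivative through its own $p$ is bounded independently of $N$. Its derivative through $\phi$ is at least $Na^2\delta^2\eta^2\Delta/2$. For large $N$ their sum is at least $1$, so $\theta(s)\to\infty$. □

### A.8 Scope of the Results

The perturbations are small in action probabilities and large in parameter derivatives. They are designed for given payoffs and a given discount factor, and both agents use the same architecture. Proposition 3 uses both agents' past actions and a longer context than the policy it approximates. Its frequency $N$ is very large, and part (b) gives no practical sample bound. The learned policies stay near the always-high policy but continue to oscillate. Corollary 1 does not cover audits that inspect gradients or run training. None of these results contradicts the theorems of Anonymous (2026) for the exact architecture (3).
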